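\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\mA}{\mat{A}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mG}{\mat{G}}
\newcommand{\mK}{\mat{K}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\xs}{\vx^{\star}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\diag}{\operatorname{diag}}
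\newcommand{\tr}{\operatorname{tr}}
\newcommand{\AN}[1]{\|#1\|_{\mA}^{2}}

\begin{document}

\title{Asynchronous Linear Solvers with Imbalanced Rows:\\
A Two-Sided Criterion for Randomized Gauss-Seidel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence bounds for asynchronous randomized Gauss-Seidel are usually stated in terms of the largest delay. When row lengths vary widely, the delay of an update is tied to the row that it relaxes, and the largest delay is far from typical. Avron, Druinsky and Gupta conjectured that their theory extends to such matrices.

We study this setting when updates are launched at Poisson times and every row has its own delay distribution. For consistent reads and atomic writes we give a two-sided criterion that applies to every symmetric positive definite matrix. A number $\eta\in[0,1)$ is computed from the matrix and from per-row bounds on the delays. If $\eta$ is below an absolute constant, the method converges at essentially the synchronous rate. If $\eta\geq0.98$, some delays within the bounds prevent convergence. On some matrices the criterion allows a constant fraction of the rows to be $\Omega(n)$ updates out of date, although a common delay of about three updates is already fatal.

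Under one more condition, the convergence bound also holds without atomic writes and without consistent reads, provided that rows are scanned in random order. It is false for scans in storage order. For arbitrary inconsistent reads we prove a different bound, whose condition is sharp up to a constant for every matrix when all rows share one delay bound. Finally, for reads taken at launch, we remove the Poisson assumption at the cost of logarithmic factors in the step-size.
\end{abstract}

\section{Introduction}

The classical theory of asynchronous relaxation rests on a two-sided result. Chazan and Miranker~\cite{CM69} found a condition on the matrix under which every admissible schedule converges, and without which some schedule does not. Many positive definite matrices violate it. Avron, Druinsky and Gupta~\cite{ADG15} showed that randomization gets around this obstacle. Their asynchronous randomized Gauss-Seidel method (AsyRGS) converges at nearly the synchronous rate if writes are atomic, delays are independent of the sampled rows, and the largest delay is small enough.

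Their own experiments fall outside these hypotheses. The rows of their test matrix have between $1$ and $117{,}182$ non-zeros, with an average of $1439$. An update of a long row takes long, so its delay is determined largely by the row. The method nevertheless scaled well, even with non-atomic writes. They conjectured that the analysis can be strengthened to cover imbalanced rows, and suggested modeling the delays probabilistically. They also asked whether delays may depend on the sampled rows, and whether the gap between consistent and inconsistent reads is inherent.

We answer these questions in a model in which updates are launched at Poisson times and the timing of an update depends arbitrarily on its row. Time is measured in sweeps of $n$ updates. Suppose that the data used to relax row $i$ are at most $h_i$ sweeps old, and let
\begin{equation}
\eta(h)=\sup_{s>0}\ \lmax\Big(\big[s\mA(\mI+s\mA)^{-1}\big]_{\{i\,:\,h_i\geq s\}}\Big),\label{eq:etah}
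\end{equation}
where $[\cdot]_S$ denotes a principal submatrix. Our main result, Corollary~\ref{cor:main}, concerns consistent reads and atomic writes, and holds for every positive definite $\mA$ scaled to unit diagonal. If $\eta(h)$ is small, AsyRGS retains the synchronous rate under all delay distributions within the bounds. If $\eta(h)\geq0.98$, some constant delays within the bounds make it fail to converge.

Two consequences are invisible to an analysis based on the largest delay. First, it suffices to examine each group of about equally slow rows by itself; the coupling between the groups can be arbitrary. Second, fast rows shield slow rows, so a group that would be unstable alone can be harmless inside the full system.

Long rows cannot realistically be read at one instant. We show that scanning them in random order is a good substitute, even with non-atomic writes. If row $i$ costs $c_i$ and $\mat{C}=\diag(c_i)$, speedup is then linear as long as the mean number of busy processors is at most a constant times $\tr(\mat{C})/\lmax(\mat{C}\mA)$. The random order matters: with the same costs, a scan in storage order can diverge far below this limit. For arbitrary inconsistent reads with a common delay bound, we find that every matrix tolerates a delay of $\Theta(n/\rho(|\mA|))$ updates, against $\Theta(n/\lmax)$ for consistent reads. So, once delays depend on the row, the gap between the two models is inherent.

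These results have limitations. The two-sided statements assume Poisson launches. For a fixed pool of processors with adversarial speeds we prove only a sufficient condition, which needs reads taken at launch and a step-size smaller by logarithmic factors. The two thresholds on $\eta$ are far apart, and since $\eta$ can stay between them over a long range of delays, they do not always determine the critical number of processors up to a constant. For arbitrary inconsistent reads with unequal delay bounds we have no converse that holds for every matrix. We report no experiments.

Section~\ref{sec:related} discusses related work, and Section~\ref{sec:model} sets up the model. The convergence bound is proved in Section~\ref{sec:main} and its converse in Section~\ref{sec:converse}. Section~\ref{sec:incons} treats arbitrary inconsistent reads, Section~\ref{sec:pool} treats a fixed pool of processors, and Section~\ref{sec:concl} concludes.

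\subsection*{Setup and Notation}

We solve $\mA\vx=\vb$, where $\mA\in\R^{n\times n}$ is symmetric positive definite and has been scaled to have unit diagonal. The solution is $\xs$, and the extreme eigenvalues of $\mA$ are $\lmin\leq1\leq\lmax$. For another matrix with real spectrum, such as a product of two positive semidefinite matrices, $\lmax(\cdot)$ is its largest eigenvalue (zero for an empty matrix). We write $\rho(\cdot)$ for the spectral radius, $|\mA|$ for the entrywise absolute value, $\ve^{(i)}$ for the identity vectors, and $\AN{\vv}=\vv^{*}\mA\vv$. The imaginary unit is $\ii$.

The content of shared memory just before time $t$ is $\vx(t)$, with entries $x_i(t)$. We let
\[
\vr(t)=\vb-\mA\vx(t),\qquad E(t)=\Ex\AN{\vx(t)-\xs},\qquad E_0=\AN{\vx_0-\xs},
\]
where $\vx_0$ is the starting vector.

\section{Related Work}\label{sec:related}

Frommer and Szyld~\cite{FS00} survey the deterministic theory. The synchronous randomized method was analyzed by Leventhal and Lewis~\cite{LL10}.

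For the randomized asynchronous method, let $\tau$ be the largest delay, counted in updates, and let $L$ be the largest Euclidean norm of a row. At a constant step-size, Avron et al.~\cite{ADG15} require $\tau=O(n/\|\mA\|_\infty)$ for consistent reads and $\tau=O(\sqrt n/L)$ for inconsistent reads. Carson and Ma~\cite{CM26} recently obtained the former range in a model that covers inconsistent reads and distributed memory, with a baseline schedule independent of the sampled rows.

Mania et al.~\cite{MPP17} pointed out that unequal update times bias the order in which rows are written, and analyzed a virtual iterate instead. We use that device in Section~\ref{sec:pool}. Sun, Hannah and Yin~\cite{SHY17} allow dependent delays, with a step-size that shrinks with the delay. Cheung, Cole and Tao~\cite{CCT21} prove linear speedup for $\tau=O(\sqrt n/L)$ with no independence assumption. Their schedules and objectives are more general than ours. Since $\lmax\leq\|\mA\|_\infty\leq\sqrt nL$, each of the three ranges of $\tau$ quoted above forces $\tau\lmax=O(n)$, whereas $\eta\leq\tau\lmax/n$, and $\eta$ can be far smaller.

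Several works go beyond the largest delay. Peng et al.~\cite{PXYY19} allow unbounded random delays that are independent of the coordinate. For stochastic gradient descent, the number of workers can replace the largest delay~\cite{KSJ22,MBEW22}. Closest to our model are Even, Hendrikx and Massouli\'e~\cite{EHM21}, who use Poisson clocks and edge-dependent delays in decentralized optimization, with step-sizes set by the delays of neighboring edges. Hsieh, Yu and Dhillon~\cite{HYD15} study non-atomic writes in dual coordinate descent through backward error analysis.

We also borrow from control theory. In congestion control, deterministic linear systems with one delay per coordinate are known to be stable under conditions of the type $\lmax(\diag(h_i)\mA)=O(1)$~\cite{JT01,Mas02,Vin00}. Treating multiplicative noise through the energy of an impulse response goes back to Willems and Blankenship~\cite{WB71}. To our knowledge the criterion~\eqref{eq:etah}, the mean-square rate at unit step-size under it, and its converse are new.

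\section{AsyRGS with Row-Dependent Delays}\label{sec:model}

An \emph{update} of row $i$ reads the entries $x_l$ with $\mA_{il}\neq0$, computes $b_i-\sum_l\mA_{il}x_l$ from the values read, and adds the result to $x_i$. The addition loads $x_i$ and then writes it. It is atomic if the two happen at the same instant. The step-size is one until Section~\ref{sec:pool}.

\paragraph{Assumption 1} (Poisson Launches). The updates of each row are launched at the points of a Poisson process of rate one, independently for different rows.

\paragraph{Assumption 2} (Row-Dependent Timing). The duration of an update and the instants of its memory accesses, relative to its launch, are drawn independently for each update from a distribution that depends on its row.

\medskip
A unit of time is a \emph{sweep}, and a delay of $s$ sweeps spans $ns$ updates on average. We let the launches run before time $0$ but discard their writes until then, so $\vx(t)=\vx_0$ for $t\leq0$. A warm-up as long as the longest update achieves this.

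The \emph{age} of a value is the time from its read to the write of the update that read it. Let $\delta_{il}$ be the age of $x_l$ in an update of row $i$, and let $\delta_i'$ be the age of the final load; writes are atomic if $\delta'_i=0$. By the displacement theorem for marked Poisson processes~\cite{Kin93}, the \emph{write} times of the rows again form independent Poisson processes of rate one, with independently drawn ages. A write to row $i$ at time $t$ performs
\begin{equation}
x_i\gets x_i(t-\delta_i')+b_i-\sum_l\mA_{il}\,x_l(t-\delta_{il}).\label{eq:iter}
\end{equation}

\paragraph{Consistent Read Model.} In each update, all the ages $\delta_{il}$ are equal.

\paragraph{Shuffled Read Model.} Each update draws a list of ages, one per non-zero of its row, and assigns them to the non-zeros by an independent uniformly random bijection. This describes a processor that scans its row in random order without locks.

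\medskip
In both models the distribution of $\delta_{il}$ does not depend on $l$. We let $\delta_i$ be a random variable with this distribution, independent of the execution.

Let $\gamma_i(t)$ be the change in $x_i$ that a write at time $t$ with freshly drawn ages would cause. By~\eqref{eq:iter}, $\gamma_i(t)=r_i(t)+w_i(t)$, where
\begin{equation}
w_i(t)=\sum_l\mA_{il}\big(x_l(t)-x_l(t-\delta_{il})\big)-\big(x_i(t)-x_i(t-\delta_i')\big).\label{eq:w}
\end{equation}
A bar denotes the average over the fresh ages only. The compensation formula and the isometry for marked point processes~\cite{Bre81} give
\begin{equation}
\vx(t)=\vx_0+\int_0^t\big(\vr(s)+\bar{\mathbf{w}}(s)\big)\,ds+\mat{M}(t),\label{eq:sde}
\end{equation}
where the entries of $\mat{M}$ are orthogonal martingales with $\Ex(\int f\,dM_l)^2=\int f(s)^2\,\Ex\gamma_l(s)^2\,ds$ for deterministic $f$. All moments are finite on bounded time intervals. Indeed, a write multiplies the running maximum of $\|\vx-\xs\|_\infty$ by at most $1+\|\mA\|_\infty$, and the number of writes is Poisson.

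For a horizon $T$ and an exponent $0<\alpha\leq\lmin$, define
\[
R^2=\int_0^Te^{\alpha t}\,\Ex\|\vr(t)\|_2^2\,dt,\quad
W^2=\sum_i\int_0^Te^{\alpha t}\,\Ex w_i(t)^2dt,\quad
\Gamma_l^2=\int_0^Te^{\alpha t}\,\Ex\gamma_l(t)^2dt,
\]
and $\Gamma^2=\sum_l\Gamma_l^2\leq2R^2+2W^2$. We need three lemmas. The first reduces convergence to a bound on $W$.

\begin{lem}\label{lem:energy}
Let $0\leq\theta<1$ and $\alpha=(1-\theta)\lmin$. If $W^2\leq\theta R^2+kE_0$, then $E(T)\leq(1+k)e^{-\alpha T}E_0$.
\end{lem}

\begin{proof}
A write to row $i$ changes $\AN{\vx-\xs}$ by $\gamma_i^2-2\gamma_ir_i=w_i^2-r_i^2$. By the compensation formula,
\[
e^{\alpha T}E(T)=E_0+\alpha\int_0^Te^{\alpha t}E(t)\,dt-R^2+W^2.
\]
Since $\|\vr\|_2^2\geq\lmin\AN{\vx-\xs}$, the second term is at most $(1-\theta)R^2$.
\end{proof}

Without delays $W=0$, and we get $E(t)\leq e^{-\lmin t}E_0$. This is the bound of Leventhal and Lewis in Poisson time, and it is what we mean by the \emph{synchronous rate}.

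\begin{lem}\label{lem:move}
For $0\leq s\leq1/\lmin$ we have $\int_0^Te^{\alpha t}\,\Ex\big(x_l(t)-x_l(t-s)\big)^2dt\leq2e(s+s^2)\Gamma_l^2$.
\end{lem}

\begin{proof}
Apply Cauchy-Schwarz to the drift in~\eqref{eq:sde} and the isometry to the martingale. The expectation is at most $2(s+1)\int_{\max(t-s,0)}^t\Ex\gamma_l(u)^2du$. Integrate over $t$ and use $e^{\alpha s}\leq e$.
\end{proof}

The third lemma is our tool for negative results.

\begin{lem}\label{lem:root}
Suppose that writes are atomic and the ages $\delta_{il}$ are constants. Let $\mat{\Delta}(\zeta)=\zeta\mI+(\mA_{il}e^{-\zeta\delta_{il}})_{il}$. If $\mat{\Delta}(\zeta_0)$ is singular and $\operatorname{Re}\zeta_0\geq0$, then $E(t)\not\to0$ for some $\vx_0$. If $\operatorname{Re}\zeta_0>0$, then $E(t)$ is unbounded for some $\vx_0$.
\end{lem}

\begin{proof}
Take $\vy\neq0$ with $\vy^*\mat{\Delta}(\zeta_0)=0$, and choose $\vx_0$ so that $\vm_0=\vx_0-\xs$ satisfies $\vy^*\mA\vm_0\neq0$. The mean error $\vm(t)=\Ex\vx(t)-\xs$ obeys $m_i'(t)=-\sum_l\mA_{il}m_l(t-\delta_{il})$ and $\AN{\vm(t)}\leq E(t)$. Suppose that $E(t)$ is bounded. Since $\vm-\vm_0$ vanishes for $t\leq0$, the Laplace transform $\hat\vm$ satisfies
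\[
\vy^*\mat{\Delta}(\zeta)\big(\zeta\hat\vm(\zeta)-\vm_0\big)=-\vy^*\mA\vm_0\neq0\qquad(\operatorname{Re}\zeta>0).
\]
If $\operatorname{Re}\zeta_0>0$, this fails at $\zeta=\zeta_0$. If $\operatorname{Re}\zeta_0=0$ and $E(t)\to0$, it fails at $\zeta=\zeta_0+\epsilon$ as $\epsilon\downarrow0$, because there $\vy^*\mat{\Delta}=O(\epsilon)$ and $\hat\vm=o(1/\epsilon)$.
\end{proof}

\section{Convergence Bound with Consistent or Shuffled Reads}\label{sec:main}

We first extend~\eqref{eq:etah} to random ages. Let $\mat{F}_s=\diag(\Pr(\delta_i\geq s))$, and define
\[
\eta=\sup_{s>0}\lmax\big(\mat{F}_s\cdot s\mA(\mI+s\mA)^{-1}\big),\qquad
\chi=\lmax\big(\diag(\Ex\delta_i)\,\mA\big).
\]
Equivalently, $\eta$ is the least number such that
\begin{equation}
\mat{F}_s\preceq\eta\big(\mI+(s\mA)^{-1}\big)\quad\text{for all }s>0.\label{eq:eta}
\end{equation}
We have $\eta\leq1$, and $\eta\leq\chi$ by Markov's inequality. Shuffled reads and non-atomic writes add noise, which we measure by
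\[
\nu=\max_l\Big\{\Ex\big[\delta_l'+(\delta_l')^2\big]+\sum_i\mA_{il}^2\,\Ex\big[\delta_i+\delta_i^2\big]\Big\}.
\]
For consistent reads the sum over $i$ is omitted. Thus $\nu=0$ for consistent reads with atomic writes.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Consider iteration~\eqref{eq:iter} under Assumptions 1 and 2, with consistent or shuffled reads, and suppose that no age exceeds $1/\lmin$ sweeps. Let $\theta=c\,(\eta\ln(e/\eta)+\nu)$. Provided that $\theta\leq1/2$, for every $\vx_0$ and $t\geq0$,
\[
E(t)\leq(1+\theta+35\chi)\,e^{-(1-\theta)\lmin t}\,E_0 .
\]
\end{thm}

The usual proofs bound the change of a residual entry during a delay by summing over the missed updates. We instead use that, by~\eqref{eq:sde}, the residual is the output of the smoothing filter
\[
\mK(t)=\mA e^{-t\mA}\ \ (t>0),\qquad\mK(t)=0\ \ (t\leq0).
\]
Condition~\eqref{eq:eta} says that such an output cannot vary quickly on the slow rows. To make this precise, define for $\vf:\R\to\R^n$ the seminorm
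\[
[\vf]^2=\sum_i\int_0^\infty e^{\alpha t}\,\Ex_{\delta_i}\big(f_i(t)-f_i(t-\delta_i)\big)^2dt .
\]

\begin{lem}\label{lem:filter}
Suppose that $\delta_i\leq1/\lmin$ for all $i$.
\begin{enumerate}
\item[(a)] If $\vf$ vanishes outside $[0,T]$, then $[\mK*\vf]^2\leq24e\eta\int_0^Te^{\alpha t}\|\vf(t)\|_2^2\,dt$.
\item[(b)] For every $\vv\in\R^n$ we have $[\mK\vv]^2\leq41\,\eta\ln(e/\eta)\,\AN{\vv}$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\eta>0$. Put $\zeta=\ii\omega-\alpha/2$. If $\mathbf{g}$ vanishes for $t\leq0$ and $e^{\alpha t/2}\mathbf{g}$ is square integrable, Plancherel's theorem gives
\[
[\mathbf{g}]^2=\frac1{2\pi}\int_{\R}\hat{\mathbf{g}}(\zeta)^*\,\mat{\Phi}\,\hat{\mathbf{g}}(\zeta)\,d\omega,\qquad
\mat{\Phi}=\diag\big(\Ex|1-e^{-\zeta\delta_i}|^2\big).
\]
Since $\alpha\delta_i\leq1$, we have $|1-e^{-\zeta\delta_i}|^2\leq e\min(4,|\zeta|^2\delta_i^2)$. Hence $\mat{\Phi}\preceq4e\mI$, and by~\eqref{eq:eta},
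\[
\mat{\Phi}\preceq e\int_0^{2/|\zeta|}2|\zeta|^2s\,\mat{F}_s\,ds\preceq4e\eta\big(\mI+|\zeta|\mA^{-1}\big).
\]
The transform of $\mK$ is $\hat\mK=\mA(\zeta\mI+\mA)^{-1}$. Every eigenvalue $\lambda$ of $\mA$ is at least $\alpha$, so $|\zeta+\lambda|^2\geq\omega^2+\lambda^2/4$. In particular $\lambda\leq2|\zeta+\lambda|$ and $|\zeta|\leq|\zeta+\lambda|$. Writing $\vv_\lambda$ for the components of $\vv\in\mathbb{C}^n$ in the eigenspaces of $\mA$, we obtain
\begin{align}
(\hat\mK\vv)^*\mat{\Phi}(\hat\mK\vv)&\leq4e\eta\sum_\lambda\frac{\lambda(\lambda+|\zeta|)}{|\zeta+\lambda|^2}\|\vv_\lambda\|_2^2
\leq12e\eta\sum_\lambda\frac{\lambda\,\|\vv_\lambda\|_2^2}{\sqrt{\omega^2+\lambda^2/4}},\label{eq:b1}\\
(\hat\mK\vv)^*\mat{\Phi}(\hat\mK\vv)&\leq4e\sum_\lambda\frac{\lambda^2}{\omega^2}\|\vv_\lambda\|_2^2.\label{eq:b2}
\end{align}

\noindent\textbf{Proof of (a).} The right side of~\eqref{eq:b1} is at most $24e\eta\|\vv\|_2^2$. Take $\vv=\hat\vf(\zeta)$ and integrate.

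\noindent\textbf{Proof of (b).} For each $\omega$, split $\vv$ into its components with $\lambda\geq\eta|\omega|$ and the rest. Apply~\eqref{eq:b1} to the first part and~\eqref{eq:b2} to the second. The split costs a factor of $2$, so
\begin{align*}
[\mK\vv]^2&\leq\frac1\pi\sum_\lambda\|\vv_\lambda\|_2^2\left(\int_{|\omega|\leq\lambda/\eta}\frac{12e\eta\lambda\,d\omega}{\sqrt{\omega^2+\lambda^2/4}}+\int_{|\omega|>\lambda/\eta}\frac{4e\lambda^2}{\omega^2}\,d\omega\right)\\
&=\frac{8e}{\pi}\,\eta\,\big(3\operatorname{arsinh}(2/\eta)+1\big)\AN{\vv}.
\end{align*}
The claim follows from $\operatorname{arsinh}(2/\eta)\leq\ln(5/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $c=2100$, with no attempt at optimization. Fix $T$, let $\alpha=(1-\theta)\lmin$, and put
\[
D^2=\sum_i\int_0^Te^{\alpha t}\,\Ex\big(r_i(t)-r_i(t-\delta_i)\big)^2dt .
\]

We first bound $W$ in terms of $D$. For consistent reads, the sum in~\eqref{eq:w} equals $r_i(t-\delta_i)-r_i(t)$. For shuffled reads, condition on the past and on the list of ages $s_1,\dots,s_m$. The sum is then $\sum_la_{l\pi(l)}$, where $\pi$ is a random bijection and $a_{lk}=\mA_{il}(x_l(t)-x_l(t-s_k))$. Its mean is $\frac1m\sum_k(r_i(t-s_k)-r_i(t))$. For $m\geq2$ its variance is $1/(m-1)$ times the squared Frobenius norm of the doubly centered array $(a_{lk})$~\cite{Hoe51}, so for every $m$ it is at most $\frac2m\sum_{l,k}a_{lk}^2$. By Jensen's inequality, the second moment of the sum is at most
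\[
\Ex\big(r_i(t)-r_i(t-\delta_i)\big)^2+2\sum_l\mA_{il}^2\,\Ex\big(x_l(t)-x_l(t-\delta_i)\big)^2.
\]
Apply Lemma~\ref{lem:move} to the last sum and to the last term of~\eqref{eq:w}. In both read models we get
\begin{equation}
W^2\leq2D^2+8e\nu\,\Gamma^2.\label{eq:WD}
\end{equation}

We now bound $D$. Since $d\vr=-\mA\,d\vx$, equation~\eqref{eq:sde} gives, for all $t\leq T$,
\[
\vr(t)=\vr(0)1_{\{t\leq0\}}+\mK(t)(\xs-\vx_0)-\int_0^T\mK(t-s)\bar{\mathbf{w}}(s)\,ds-\int_0^T\mK(t-s)\,d\mat{M}(s).
\]
Let $k=41\eta\ln(e/\eta)$. We bound the expected squared seminorms of the four terms in turn.
\begin{itemize}
\item The first is at most $e\sum_i\Ex\delta_i\,r_i(0)^2\leq e\chi E_0$.
\item The second is at most $kE_0$, by Lemma~\ref{lem:filter}(b).
\item The third is at most $24e\eta W^2$, by Lemma~\ref{lem:filter}(a) and Jensen's inequality.
\item By the isometry, the fourth equals
\[
\sum_l\int_0^T\Ex\gamma_l(s)^2\,[\mK(\cdot-s)\ve^{(l)}]^2\,ds=\sum_l\Gamma_l^2\,[\mK\ve^{(l)}]^2 .
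\]
This is at most $k\Gamma^2$, by Lemma~\ref{lem:filter}(b) and $\AN{\ve^{(l)}}=1$.
\end{itemize}
Therefore $D^2\leq4(e\chi E_0+kE_0+24e\eta W^2+k\Gamma^2)$. Substituting in~\eqref{eq:WD},
\[
W^2\leq8e\chi E_0+\frac\theta4\big(E_0+W^2+\Gamma^2\big)\leq8e\chi E_0+\frac\theta4\big(E_0+2R^2+3W^2\big).
\]
Since $W$ is finite and $3\theta/4\leq3/8$, this yields $W^2\leq\theta R^2+(\theta+35\chi)E_0$. Lemma~\ref{lem:energy} completes the proof.
\end{proof}

The theorem translates into a number of processors. Suppose that an update of row $i$ takes $c_i$ units of real time, for instance its number of non-zeros, and let $\mat{C}=\diag(c_i)$. One processor needs $\tr\mat{C}$ units for a sweep, on average. If we launch updates so that a sweep lasts $(\tr\mat{C})/P$ units, the number of updates in progress is Poisson with mean $P$.

\begin{cor}\label{cor:P}
Let $P^\star=\tr(\mat{C})/\lmax(\mat{C}\mA)$ and $p=P/P^\star$. If $p$ is below an absolute constant, then with Poisson launches, shuffled reads and possibly non-atomic writes,
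\[
E(t)\leq2e^{-(1-\theta)\lmin t}E_0,\qquad\theta=O\big(p\ln(e/p)\big).
\]
\end{cor}

\begin{proof}
Let $\mH=P\mat{C}/\tr\mat{C}$, so that $\mA^{1/2}\mH\mA^{1/2}\preceq p\mI$. All ages in row $i$ are at most $\mH_{ii}\leq p\leq1$. Hence $\eta\leq\chi\leq p$. Also $\sum_i\mA_{il}^2\mH_{ii}=(\mA\mH\mA)_{ll}\leq p$, so $\nu\leq4p$.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The speedup in Corollary~\ref{cor:P} is $(1-\theta)P$, with no periodic synchronization. A condition of the form $\tau\lmax=O(n)$ allows only $P=O(\tr\mat{C}/(\lmax\max_ic_i))$. This can be smaller than $P^\star$ by a factor of order $\lmax$, as it is for the matrices of Theorem~\ref{thm:scan}.

\item \emph{Time scales decouple.} Suppose that $\delta_i\leq h_i$, and let $S_a=\{i:2^a\leq h_i<2^{a+1}\}$ for $a\in\mathbb{Z}$. If $2^a\lmax([\mA]_{S_a})\leq\epsilon$ for every $a$, then $\eta\leq4\epsilon$, whatever the entries between the groups and however many groups there are. This follows from $s\mA(\mI+s\mA)^{-1}\preceq s\mA$, since the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks.

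\item \emph{Fast rows shield slow rows.} Let $\mA=(\mI+\mat{J})/2$, where $\mat{J}$ is the all-ones matrix, with consistent reads and atomic writes. A common age of $\pi/(2\lmax)$ sweeps, which is fewer than $\pi$ updates, prevents convergence (take $\zeta_0=\ii\lmax$ in Lemma~\ref{lem:root}). Now give $\epsilon n$ rows an age of $\epsilon$ sweeps, and the others age zero. Since $s\mA(\mI+s\mA)^{-1}\preceq(s/2)\mI+\mat{J}/n$, we have $\eta\leq3\epsilon/2$. So a constant fraction of the rows can be $\Omega(n)$ updates out of date. Here $\chi$ is large, but it enters only the prefactor.
\end{itemize}

\section{A Converse for Every Matrix}\label{sec:converse}

\begin{thm}\label{thm:converse}
Suppose that $\eta(h)\geq0.98$. Then there are constant ages $\delta_i\leq h_i$ and a starting vector for which iteration~\eqref{eq:iter}, with Poisson launches, consistent reads and atomic writes, has $E(t)\not\to0$.
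\end{thm}

The hypothesis concerns a symmetric matrix, but Lemma~\ref{lem:root} needs an eigenvalue of a non-normal one. We connect the two by Vesentini's theorem: if $\mZ(\zeta)$ is a holomorphic matrix function, then $\ln\rho(\mZ(\zeta))$ is subharmonic~\cite{Ves68}.

\begin{proof}
The supremum in~\eqref{eq:etah} is attained at some $s\in\{h_1,\dots,h_n\}$. Let $S=\{i:h_i\geq s\}$ and $\sigma=\pi/s$, and define
\[
\mG(\zeta)=\big[\mA(\zeta\mI+\mA)^{-1}\big]_S,\qquad\text{so that}\qquad\mI-\mG(\zeta)=\big[\zeta(\zeta\mI+\mA)^{-1}\big]_S .
\]
Let $1/y$ be the smallest eigenvalue of $\mI-\mG(\sigma)$. The smallest eigenvalue of $\mI-\mG(1/s)$ is at most $0.02$, and $\mI-\mG(\sigma)\preceq\pi(\mI-\mG(1/s))$. Hence $y\geq50/\pi>8\sqrt2$.

We claim that for some $\omega\geq\sigma$, the matrix $\mG(\ii\omega)$ has an eigenvalue with real part above $1/2$. Suppose not. By conjugation, there is no such $\omega\leq-\sigma$ either. Consider
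\[
\mZ(\zeta)=\Big((\zeta+\sigma)\big[(\zeta\mI+\mA)^{-1}\big]_S\Big)^{-1}=\frac{\zeta}{\zeta+\sigma}\big(\mI-\mG(\zeta)\big)^{-1}.
\]
For $\operatorname{Re}\zeta\geq0$ the matrix $(\zeta\mI+\mA)^{-1}$ has a positive definite Hermitian part. So $\mZ$ is holomorphic on the closed right half-plane, and it tends to $\mI$ at infinity. By our supposition, $\rho(\mZ(\ii\omega))\leq2$ for $|\omega|\geq\sigma$. For $|\omega|\leq\sigma$ and a unit vector $\vv$ supported on $S$,
\[
\big|\vv^*(\ii\omega\mI+\mA)^{-1}\vv\big|\geq\frac1{\sqrt2}\sum_\lambda\frac{\lambda+|\omega|}{\lambda^2+\omega^2}\|\vv_\lambda\|_2^2
\geq\frac1{\sqrt2}\,\vv^*(\sigma\mI+\mA)^{-1}\vv\geq\frac1{\sqrt2\,\sigma y},
\]
and therefore $\rho(\mZ(\ii\omega))\leq\sqrt2\,y$. Seen from the point $\sigma$, the segment $[-\ii\sigma,\ii\sigma]$ has harmonic measure $1/2$ in the half-plane. Subharmonicity gives
\[
\frac y2=\rho(\mZ(\sigma))\leq\big(2\cdot\sqrt2\,y\big)^{1/2},
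\]
that is, $y\leq8\sqrt2$. This contradiction proves the claim.

As $\omega\to\infty$ we have $\mG(\ii\omega)\to0$. By continuity of the spectrum, there is $\omega\geq\sigma$ for which $\mG(\ii\omega)$ has an eigenvalue $g$ with $\operatorname{Re}g=1/2$. This eigenvalue is a convex combination of the numbers $\lambda/(\ii\omega+\lambda)$, so $\operatorname{Im}g<0$. Hence
\[
g=\frac12-\frac\ii2\cot\frac\varphi2=\frac1{1-e^{-\ii\varphi}}\qquad\text{for some }\varphi\in(0,\pi).
\]
Give the rows in $S$ the age $\varphi/\omega<s$, and the other rows age zero. If $\mat{\Pi}$ is the coordinate projection on $S$, then $\mat{\Delta}(\ii\omega)=\ii\omega\mI+\mA-g^{-1}\mat{\Pi}\mA$. Consequently
\[
\det\mat{\Delta}(\ii\omega)=\det(\ii\omega\mI+\mA)\,\det\big(\mI-g^{-1}\mG(\ii\omega)\big)=0,
\]
and Lemma~\ref{lem:root} applies.
\end{proof}

\begin{cor}\label{cor:main}
There is an absolute constant $\eta_0>0$ such that, under Assumptions 1 and 2 with consistent reads and atomic writes, the following holds for every $\mA$ and all bounds $h_1,\dots,h_n\geq0$.
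\begin{enumerate}
\item[(a)] If $\eta(h)\leq\eta_0$, then $E(t)\leq(2+35\chi)e^{-\lmin t/2}E_0$ for all distributions of ages with $\delta_i\leq h_i$.
\item[(b)] If $\eta(h)\geq0.98$, then $E(t)\not\to0$ for some such distribution and some starting vector.
\end{enumerate}
\end{cor}

\begin{proof}
If $\delta_i\leq h_i$ then $\eta\leq\eta(h)$. If $\eta(h)<1/2$, taking $s=1/\lmin$ in~\eqref{eq:etah} shows that all $h_i<1/\lmin$. Now apply Theorems~\ref{thm:main} and~\ref{thm:converse}.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item As in the Chazan-Miranker theorem, part (b) exhibits one admissible pattern of delays that fails. It does not say that all of them fail.
\item With a common bound $h_i=\tau/n$ we have $\eta(h)=\tau\lmax/(n+\tau\lmax)$. So the tolerable delay under consistent reads is $\Theta(n/\lmax)$ updates, for every matrix.
\end{itemize}

\section{Convergence Bound with Arbitrary Inconsistent Reads}\label{sec:incons}

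We keep the Poisson write times but drop all structure from the ages. They may now be any function of the row, of the history of memory up to the write, and of independent random bits.

\begin{thm}\label{thm:incons}
Suppose that all ages in updates of row $i$, including $\delta_i'$, are at most $h_i$. Let $\mH=\diag(h_i)$ and $\psi=\big\|\mH|\mA|\big\|_2$, and let $c$ be the constant of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Provided that $\theta=c\psi\leq1/2$, we have $E(t)\leq e^{-(1-\theta)\lmin t}E_0$.
\item[(b)] If $h_i\geq3\pi/(2\rho(|\mA|))$ for all $i$, then $E(t)\not\to0$ for some constant ages within the bounds and some starting vector.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of (a).} Note that $h_i\leq\psi\leq1$, and that $(\mA\mH\mA)_{ll}\leq\lmax(\mH\mA)\leq\psi$. Let $V_l(t)$ be the sum of the absolute changes made to $x_l$ before time $t$. By~\eqref{eq:w},
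\[
|w_i(t)|\leq2\sum_l|\mA_{il}|\big(V_l(t)-V_l(t-h_i)\big).
\]
As in~\eqref{eq:sde}, $V_l$ is the integral of $\overline{|\gamma_l|}$ plus a martingale, and these martingales obey the same orthogonality and isometry. Measure processes in the norm $(\int_0^Te^{\alpha t}\Ex(\cdot)^2dt)^{1/2}$. By Minkowski's inequality, the drift part of the sum over $l$ has norm at most $\sqrt e\,h_i\sum_l|\mA_{il}|\Gamma_l$. The martingale part has squared norm at most $eh_i\sum_l\mA_{il}^2\Gamma_l^2$. Summing over $i$,
\[
W^2\leq8e(\psi^2+\psi)\Gamma^2\leq\frac\theta4\big(2R^2+2W^2\big).
\]
So $W^2\leq\theta R^2$, and Lemma~\ref{lem:energy} applies.

\noindent\textbf{Proof of (b).} Let $\omega=\rho(|\mA|)$. Use atomic writes, with $\delta_{il}=\pi/(2\omega)$ where $\mA_{il}>0$ and $\delta_{il}=3\pi/(2\omega)$ where $\mA_{il}<0$. Then $\mat{\Delta}(\ii\omega)=\ii(\omega\mI-|\mA|)$ is singular, and Lemma~\ref{lem:root} applies.
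\end{proof}

Part (a) covers the usual implementation, which scans each row in storage order. One might hope that such a scan is as good as a shuffled one. It is not.

\begin{thm}\label{thm:scan}
For every $m\geq2$ there are a positive definite matrix $\mA$ of order $(m+1)^2$ with unit diagonal, and a number $u>0$, with the following properties. Let updates be launched at Poisson times, spend $u$ sweeps on each non-zero of their row, and write atomically. Let $\mH$ be the diagonal matrix of their durations. Then $\lmax(\mH\mA)\leq70/\sqrt m$. Yet if rows are scanned in order of increasing column index, $E(t)$ is unbounded for some starting vector.
\end{thm}

\begin{proof}
Order the indices as follows: a set $U$ of size $m$, a set $Q$ of size $m^2$, a set $V$ of size $m$, and the last index $n$. Let $N=U\cup V\cup\{n\}$. The non-zeros will be the diagonal, the block $N\times N$, and the entries between $n$ and $Q$. Let $u=7m^{-5/2}$. The $k$th non-zero from the end of a row has age $ku$. So, for $l\in N$, the age $\delta_{il}$ is the same number $a_l$ for all $i\in U\cup V$, while $\delta_{nl}=a_l+m^2u\,1_{\{l\in U\}}$.

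Let $\mat{B}_0$ be all-ones on $N\times N$, the identity on $Q\times Q$, and zero elsewhere. Let $\vz$ equal $1/\sqrt m$ on $U$, $0$ on $Q$, $-(\sqrt m+1)/m$ on $V$, and $1$ at $n$. Its entries sum to zero, so $\mat{B}_0\vz=0$ and
\begin{equation}
\sum_{i,l}z_i\,\delta_{il}(\mat{B}_0)_{il}\,z_l=m^2u\,z_n\sum_{l\in U}z_l=7>6\geq\|\vz\|_2^2 .\label{eq:mass}
\end{equation}
Moreover, $\lmax(\mH\mat{B}_0)=\sum_{i\in N}\mH_{ii}=u((2m+1)^2+m^2)<70/\sqrt m$.

We perturb $\mat{B}_0$ in three steps. Add $\epsilon$ times the orthogonal projection on the vectors that are supported on $N$ and orthogonal to $\vz$. Then multiply by $\mat{X}=\mI+\epsilon\mathbf{1}_Q(\ve^{(n)})^\T$ on the right and by $\mat{X}^\T$ on the left. Finally, rescale symmetrically to unit diagonal. For small $\epsilon>0$, the result $\mat{B}$ is positive semidefinite, has the prescribed non-zeros, and has a one-dimensional kernel. As $\epsilon\to0$, $\mat{B}$ tends to $\mat{B}_0$ and a vector $\vz'$ spanning its kernel tends to $\vz$. Fix $\epsilon$ so small that $\lmax(\mH\mat{B})<70/\sqrt m$ and, by~\eqref{eq:mass}, $\sum_{i,l}z_i'\delta_{il}\mat{B}_{il}z_l'>\|\vz'\|_2^2$.

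Let $f(\zeta)$ be $\det\mat{\Delta}(\zeta)$ formed with $\mat{B}$ in place of $\mA$. Then $f(0)=0$. The adjugate of $\mat{B}$ is a positive multiple of $\vz'(\vz')^\T$, so $f'(0)$ is a positive multiple of $\|\vz'\|_2^2-\sum_{i,l}z_i'\delta_{il}\mat{B}_{il}z_l'<0$. Hence $f(\zeta_1)<0$ for some $\zeta_1>0$. Take $\mA=(\mat{B}+\mu\mI)/(1+\mu)$, with $\mu>0$ so small that $\det\mat{\Delta}(\zeta_1)<0$ and $\lmax(\mH\mA)\leq70/\sqrt m$. Since $\det\mat{\Delta}(\zeta)\to+\infty$ as $\zeta\to+\infty$, there is a positive real root. Apply Lemma~\ref{lem:root}.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item With a common bound on the ages, Theorem~\ref{thm:incons} shows that the tolerable delay is $\Theta(n/\rho(|\mA|))$ updates, for every matrix. The absolute values of the Chazan-Miranker condition thus reappear, now as a limit on the delay.
\item Let $\mat{B}$ be a symmetric conference matrix, so that it has zero diagonal, entries $\pm1$ elsewhere, and $\mat{B}^2=(n-1)\mI$. For $\mA=\mI+\mat{B}/(2\sqrt{n-1})$, the tolerable delay is $\Theta(n)$ with consistent reads and $\Theta(\sqrt n)$ with inconsistent reads.
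\item In Theorem~\ref{thm:scan} we have $P/P^\star\leq70/\sqrt m$. By Corollary~\ref{cor:P}, the same updates with shuffled scans attain the synchronous exponent up to a factor $1-o(1)$ as $m\to\infty$. A direct sum of copies makes $P$ as large as we like without changing either conclusion.
\end{itemize}

\section{A Fixed Pool of Processors}\label{sec:pool}

If each processor starts a new update as soon as it finishes the last one, launches are not Poisson. We now show that the smoothing argument survives under adversarial timing, if reads are taken at launch and the step-size is reduced.

Number the updates $j=0,1,\dots$ in order of launch. Update $j$ draws a uniform row $i_j$, independently of everything that happened before. It reads consistently from the current content $\vx_j$ of memory and computes $\gamma_j=(\vr_j)_{i_j}$, where $\vr_j=\vb-\mA\vx_j$. Later it adds $\beta\gamma_j$ to entry $i_j$ atomically. The moments of the writes are chosen by an adversary that sees everything except future draws. Let $S_j$ be the set of earlier updates that have not yet written when update $j$ reads.

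\begin{thm}\label{thm:pool}
There is an absolute constant $c'>0$ with the following property. Let $\Lambda\geq1$, $\beta>0$ and $\alpha=\beta\lmin/n$. Suppose that the matrix $(\mA_{i_si_t})_{s,t\in S_j}$ always has norm at most $\Lambda$, and that no update belongs to more than $\tau$ of the sets $S_j$, where $1\leq\tau\leq1/\alpha$. Provided that $\beta\Lambda\ln(e\tau)\leq c'$,
\[
\alpha\sum_{j\geq0}e^{\alpha j}\,\Ex\AN{\vx_j-\xs}\leq4E_0 .
\]
In particular, $\Ex\AN{\vx_j-\xs}\leq(4/\alpha)e^{-\alpha j}E_0$.
\end{thm}

\begin{proof}
We may take $c'\leq1$. Let $a=\beta/n$, so that $\alpha\leq a\lambda\leq1$ for every eigenvalue $\lambda$. Fix a horizon $N$ and put $R^2=a\sum_{j<N}e^{\alpha j}\Ex\|\vr_j\|_2^2$. Since $\Ex\gamma_j^2=\Ex\|\vr_j\|_2^2/n$,
\begin{equation}
\beta^2\sum_{j<N}e^{\alpha j}\,\Ex\gamma_j^2=\beta R^2.\label{eq:gam}
\end{equation}
Let $\vz_j=\beta\sum_{t\in S_j,\,t<N}\gamma_t\ve^{(i_t)}$ and $\vy_j=\vx_j+\vz_j-\xs$. For $j<N$,
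\[
\vy_{j+1}=\vy_j+a\vr_j+\boldsymbol{\xi}_j,\qquad\vr_j=\mA(\vz_j-\vy_j),
\]
where the $\boldsymbol{\xi}_j$ are martingale differences with $\Ex\AN{\boldsymbol{\xi}_j}\leq\beta^2\Ex\gamma_j^2$. This system is linear, so $\vr$ is the sum of its responses to $\vy_0$, to $\boldsymbol{\xi}$ and to $\vz$. Let $R_0$, $R_\xi$ and $R_z$ be their sizes in the norm that defines $R$.

Since $e^\alpha(1-a\lambda)\leq1$, we have $a\sum_{j\geq0}e^{\alpha j}\|\mA(\mI-a\mA)^j\vv\|_2^2\leq\AN{\vv}$ for every $\vv$. Hence $R_0^2\leq E_0$. By orthogonality and~\eqref{eq:gam}, also $R_\xi^2\leq e\beta R^2$.

We bound the response to $\vz$ on each sample path. Its transfer function is $(q-1)\mA((q-1)\mI+a\mA)^{-1}$, which we evaluate at $q=e^{\ii\omega-\alpha/2}$. There $|q-1+a\lambda|\geq a\lambda/2$, and so $|q-1|\leq3|q-1+a\lambda|$. Thus
\[
\frac{a\lambda^2|q-1|^2}{|q-1+a\lambda|^2}\leq6\lambda|q-1|\leq6\lambda\Big(\frac\alpha2+|e^{\ii\omega}-1|\Big).
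\]
By Parseval's identity, $R_z^2\leq6\,\Ex\,\mathcal{Q}(\tilde\vz)$, where $\tilde\vz_j=e^{\alpha j/2}\vz_j$ and, with $\hat\vf$ the Fourier series of $\vf$,
\begin{align*}
\mathcal{Q}(\vf)&=\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac\alpha2+|e^{\ii\omega}-1|\Big)\AN{\hat\vf(\omega)}\,d\omega\\
&=\frac\alpha2\sum_{j\in\mathbb{Z}}\AN{\vf_j}+\frac4\pi\sum_{s\geq1}\sum_{j\in\mathbb{Z}}\frac{\AN{\vf_{j+s}-\vf_j}}{4s^2-1}.
\end{align*}
The second form comes from the expansion $|\sin x|=\frac8\pi\sum_{s\geq1}\sin^2(sx)/(4s^2-1)$.

Write $\tilde\vz_j=\beta\sum_{t<N}e^{\alpha t/2}\gamma_t\phi_t(j)\ve^{(i_t)}$, with $\phi_t(j)=e^{\alpha(j-t)/2}1_{\{t\in S_j\}}$. Each term in the second form of $\mathcal{Q}(\tilde\vz)$ involves only updates in $S_j\cup S_{j+s}$, whose directions have an $\mA$-Gram matrix of norm at most $2\Lambda$. Therefore
\[
\mathcal{Q}(\tilde\vz)\leq2\Lambda\beta^2\sum_{t<N}e^{\alpha t}\gamma_t^2\,\mathcal{Q}(\phi_t),
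\]
where $\mathcal{Q}$ is defined for scalar sequences in the same way. The sequence $\phi_t$ is supported on an interval of length at most $\tau$, on which it is increasing and at most $\sqrt e$. So $|\hat\phi_t(\omega)|\leq\sqrt e\min(\tau,2/|e^{\ii\omega}-1|)$, and the first form gives $\mathcal{Q}(\phi_t)=O(\alpha\tau+\ln(e\tau))=O(\ln(e\tau))$. By~\eqref{eq:gam}, $R_z^2=O(\beta\Lambda\ln(e\tau))R^2$.

For small $c'$ we conclude that $R\leq\sqrt{E_0}+R/2$, so $R^2\leq4E_0$. Use $\|\vr_j\|_2^2\geq\lmin\AN{\vx_j-\xs}$ and let $N\to\infty$.
\end{proof}

\begin{cor}\label{cor:pool}
Suppose that an update of row $i$ belongs to at most $\tau_i$ of the sets $S_j$, and that $\lmax(\diag(\tau_i)\mA)\leq n$. Given $N\geq1$ and $0<p<1$, let $\Lambda=6+\log_2(nN/p)$ and $\beta=c'/(\Lambda\ln(en))$. Then, with probability at least $1-2p$,
\[
\AN{\vx_N-\xs}\leq\frac{4n}{p\beta\lmin}\,e^{-\beta\lmin N/n}E_0 .
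\]
\end{cor}

\begin{proof}
The hypothesis implies $\tau_i\leq n$. Let $\vv_i=\mA^{1/2}\ve^{(i)}$, a unit vector. The norm of $(\mA_{i_si_t})_{s,t\in S_j}$ is at most that of $\sum_{t<j}1_{\{\tau_{i_t}\geq j-t\}}\vv_{i_t}\vv_{i_t}^\T$. This is a sum of independent positive semidefinite matrices of norm at most one, whose mean is at most $\mA^{1/2}\diag(\tau_i)\mA^{1/2}/n\preceq\mI$. By the matrix Chernoff bound~\cite{Tro12}, such a sum has norm above $\Lambda$ with probability at most $n(e/\Lambda)^\Lambda\leq p/N$.

Modify the adversary so that it completes all pending writes whenever the bound $\Lambda$ would otherwise be violated at a read. Theorem~\ref{thm:pool} applies to the modified execution with $\tau=n$. That execution agrees with the original through $\vx_N$ with probability at least $1-p$. Markov's inequality finishes the proof.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
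\item In Theorem~\ref{thm:pool} the step-size is governed by the coupling among the rows that are in progress together. The largest delay enters it only through a logarithm.
\item Suppose that each of $P$ processors spends between $\bar c$ and $c_i+\bar c$ on row $i$, where $\bar c=\tr\mat{C}/n$. Padding short updates in this way at most doubles the work. Then we may take $\tau_i=P(2+c_i/\bar c)$, and Corollary~\ref{cor:pool} applies when $P(2\lmax/n+1/P^\star)\leq1$. In that range the speedup is linear up to logarithmic factors.
\end{itemize}

\section{Conclusions and Future Work}\label{sec:concl}

With Poisson launches and consistent reads, the tolerance of AsyRGS to delays is governed by the coupling that remains among slow rows after the fast rows have responded, as measured by $\eta$. Random scans carry the convergence bound over to lock-free reads and non-atomic writes, under a condition on $\nu$. Scans in storage order do not.

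Several questions remain. We do not know whether Corollary~\ref{cor:P} holds at unit step-size for a fixed pool of processors, or whether the logarithms in Section~\ref{sec:pool} are needed. A two-sided criterion for arbitrary inconsistent reads with unequal bounds is also open. Finally, it would be useful to narrow the gap between the two thresholds on $\eta$, and to measure $\eta$ and $P^\star$ on matrices from applications.

\end{document}
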